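# Vehicle Routing With Demands Revealed on Arrival: Beating the Factor Two Against Re-optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle of limited capacity must visit every customer in a symmetric metric network and collect its demand, which becomes known only on arrival. Service may be split. A fixed sequence of customers comes within a factor 2 of re-optimization, the optimal routing for demands known in advance. No fixed sequence can guarantee less, even with optimal preventive returns to the depot. We prove that the loss due to ignorance of the demands is strictly smaller. For an absolute constant $\varepsilon>0$, we give a randomized strategy whose expected length is at most $2-\varepsilon$ times that of re-optimization for every demand vector. The strategy uses no probabilistic information and replans at most twice. It runs in polynomial time when supplied with a traveling salesman tour within a factor $1+\varepsilon$ of optimal. The constant $\varepsilon$ is very small.

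---

Bertsimas (1992) asked how much is lost when a vehicle follows an a priori sequence instead of routes re-optimized for each day's demands. In his Strategy **a**, every customer is visited and a demand is learned only at the visit. For identically distributed positive demands, he showed that a rotation of the optimal traveling salesman tour is within a factor $2+O(1/n)$ of re-optimization.

Two handicaps contribute to this factor: the vehicle does not know the demands, and it may not change its sequence. Only the second can be removed by better planning. We ask whether the first alone can double the distance traveled, and prove that it cannot. The result holds for independent, correlated or adversarially chosen demands.

### Why the Factor Two Is Hard to Beat

A fixed sequence pays once to see the customers and once to carry their demand to the depot. To do better, some trips must do both jobs, and there are two obstacles. First, a vehicle that has picked up a few scattered units has no room for a full load. If it leaves anything behind, it may need a whole extra trip. Second, most of the demand may be concentrated in a few unknown places, so that almost every exploring trip returns nearly empty.

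We explore the network along loops that go almost straight out and back. The vehicle skims off scattered demand as it goes, which leaves a remainder of compact parcels. We classify the trips of the unknown optimal solution into three types, give one strategy for each type, and choose among the strategies at random.

### Earlier Work

The factor 2 comes from the tour partitioning analysis of Haimovich and Rinnooy Kan (1985). Gupta, Nagarajan and Ravi (2012) removed Bertsimas's distributional assumption by randomizing the initial load. They obtain $1+\alpha$ for every demand vector from an $\alpha$-approximate tour. Zhao and Xiao (2026) reach 2 in polynomial time in every metric. They also prove that 2 is best possible for fixed sequences, even with independent demands and the restocking decisions studied by Yang, Mathur and Ballou (2000). Strategies that revise the sequence were studied by Dror, Laporte and Trudeau (1989) and Secomandi and Margot (2009). To our knowledge, no general guarantee below 2 against re-optimization was known, even with unlimited computation.

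We borrow two main ideas. Blauth, Traub and Vygen (2023) observed, for known demands, that when tour partitioning is nearly tight, optimal trips collect almost everything near their farthest points. Our loops are computed by the matroid parity construction of Zhao and Xiao, with different weights.

Section 1 states the result and Section 2 collects tools. Section 3 describes the difficult instances. Section 4 develops two subroutines, which Section 5 uses in the three strategies. Section 6 combines them.

## 1. FORMAL DEFINITION AND MAIN RESULT

Node $0$ is the depot and $V$ is a set of $n$ customers. The distances $d$ are symmetric and satisfy the triangle inequality. We call $r(v)=d(0,v)$ the *height* of $v$. Customers of height zero are served for free, so we assume there are none. The length of a walk $W$ is $|W|$.

The capacity is a positive integer $Q$. Customer $v$ holds $q_v\in\{0,\dots,Q\}$ indivisible *items*, which may be collected on different visits. A *trip* starts and ends at the depot and collects at most $Q$ items. Let $R(q)$ be the minimum total length of trips that visit all customers and collect all items. For positive demands this is the usual cost of re-optimization with split service.

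A *strategy* has the same task, but learns $q_v$ only on its first visit to $v$. It may leave items for later, and it unloads only at the depot.

An item at $v$ has *weight* $2r(v)/Q$. We write $w(J)$ for the weight of a set $J$ of items and $w(q)$ for the weight of all items. Let $L_{TSP}$ be the length of a shortest tour through $V\cup\{0\}$. A trip is at least as long as the weight it collects, so

$$R(q)\ge\max\{L_{TSP},\,w(q)\}.\tag{1}$$

**Theorem 1.** *There are an absolute constant $\varepsilon>0$ and a randomized strategy with the following property. Given $d$, $Q$ and a tour of length at most $(1+\varepsilon)L_{TSP}$, the strategy runs in polynomial time and has expected length at most $(2-\varepsilon)R(q)$ for every fixed $q\in\{0,\dots,Q\}^V$.*

Thus, in every metric, a single strategy costs at most $(2-\varepsilon)E[R]$ under every joint distribution of the demands. Every strategy that visits all customers costs at least $E[R]$. We therefore also obtain a polynomial-time $(2-\varepsilon)$-approximation of the best such strategy wherever the traveling salesman problem has an approximation scheme. Examples are Euclidean spaces of fixed dimension (Arora 1998) and planar networks (Klein 2006).

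The proof uses small constants $\kappa,\theta,\delta$, chosen in that order, with $1/\theta$ and $1/\delta$ integers. Put $K=\theta^{-4}$. Constants in $O(\cdot)$ are absolute. A term $o(1)$ tends to zero as $\delta\to0$ with $\kappa,\theta$ fixed, uniformly over the instances considered. Since $\delta$ is chosen last, $o(1)$ may be absorbed into $O(1/K)$.

## 2. BASIC TOOLS

The first tool is the randomized splitting rule of Gupta, Nagarajan and Ravi.

**Proposition 1.** *Suppose the vehicle follows a closed walk from the depot and must collect, in a compartment of size $S$, a sequence $J$ of items revealed along the way. It can do so at an expected extra distance of $(Q/S)\,w(J)$.*

**Proof.** Choose $U$ uniformly from $\{1,\dots,S\}$, independently of $J$. Make a round trip to the depot after items $U,U+S,U+2S,\dots$. Each item triggers a round trip with probability $1/S$. ∎

**Proposition 2.** *Let $X$ be a finite set of points, possibly at coinciding locations, with rewards $\rho(v)\ge0$. In polynomial time one can find tours $A$ through the depot that partition $X$, each with a designated point $v_A\in X$, such that*

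$$\sum_A\bigl(|A|+2r(v_A)-\rho(v_A)\bigr)\le\sum_D\bigl(2|D|-\rho(v_D)\bigr)\tag{2}$$

*for every family of closed walks $D$ through the depot that covers $X$ and has distinct designated points $v_D\in X\cap D$. A walk $D$ may have no designated point, in which case its reward is zero.*

**Proof.** Zhao and Xiao (2026, Section 3) treat $\rho=2r$, and only the weights change. Make two copies of each point. Call $(F,E,M)$ a *structure* if $F$ is a forest on the copies, $E$ is a set of depot edges, $M\subseteq X$, and each component of $F$ has exactly one edge of $E$ and exactly one copy of a point of $M$.

They represent structures as the parity bases of a graphic matroid, whose lines correspond to edges of $F$, pairs of edges of $E$, and points of $M$. The algorithm of Iwata and Kobayashi (2022) finds a minimum-weight parity basis for arbitrary line weights. It therefore minimizes $2d(F\cup E)-\rho(M)$.

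Given a family of walks $D$, shortcut it to a partition that keeps the designated points. Designate an arbitrary point on each remaining nonempty walk. Cutting every walk at its designated point gives a structure of value at most the right side of (2).

Conversely, for $v\in M$, identifying its two copies joins two components and closes a cycle through the depot of length at least $2r(v)$. Keep these cycles, double all other edges, and shortcut. The left side of (2) is then at most the value of the structure. ∎

**Proposition 3.** *Let $0<\sigma\le1/2$. Items on a closed walk of length $\ell$ through the depot can be divided into runs as follows. Each run lies on a piece of the walk that starts at a customer $u$, its center, and has length at most $\sigma r(u)$. The centers satisfy $\sum r(u)\le\ell/\sigma$.*

**Proof.** Start a run at the first unassigned item and extend it as far as allowed. From its center $u$, the walk covers more than $\sigma r(u)$ before it reaches the next center or ends at the depot. ∎

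Finally, let $D$ be a closed walk through the depot and a node $p$, with $|D|\le2r(p)+e$. It consists of two *halves*, each read from the depot to $p$. If $x$ precedes $y$ on a half, the triangle inequality gives

$$\text{length of the half between $x$ and $y$}\ \le\ r(y)-r(x)+e.\tag{3}$$

Follow each half to its last node of height at most $t$ and return directly. This shows that

$$\text{the nodes of $D$ of height at most $t$ lie on a closed walk of length at most }4t+2e.\tag{4}$$

## 3. THE STRUCTURE OF CRITICAL INSTANCES

Put $\zeta=\delta^{20}$. An instance is *critical* if both $L_{TSP}$ and $w(q)$ are at least $(1-\zeta)R(q)$. Our procedures are defined for every instance. **Their analysis in Sections 3–5 assumes a critical instance, scaled so that $R(q)=1$**, except where stated otherwise.

### 3.1. Optimal Trips

Fix an optimal solution. For a trip $C$, let $p_C$ be a highest node and $h_C=r(p_C)$. Let $e_C$ be $|C|$ minus the weight that $C$ collects. Then $2h_C\le|C|\le2h_C+e_C$ and $\sum e_C\le\zeta$.

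Call $C$ *good* if $e_C\le\delta^4h_C$. The other trips have total length at most $3\delta^{16}$. The *core* of a good trip consists of its items of height at least $(1-\delta^2)h_C$. Items in no core are *stray*.

On a good trip, each unit of capacity not used by the core contributes at least $2\delta^2h_C/Q$ to $e_C$. This gives the first and third facts below. The second follows from $|C|-2(1-\delta^2)h_C\le3\delta^2h_C$.

- Every core has at least $(1-\delta^2)Q$ items.
- The core and $p_C$ lie on a path of length at most $3\delta^2h_C$.
- The stray items have total weight at most $4\delta^{16}$.

### 3.2. Loops

Apply Proposition 2 to $V$ with $\rho(v)=(2-\gamma)\,2r(v)$, where $\gamma=\delta^{10}$. The resulting tours are the *loops*. They depend only on the metric. Put $e_A=|A|-2r(v_A)$ and split $A$ into halves at $v_A$.

The fractions of capacity that optimal trips use at each customer form a fractional matching between trips and customers. By integrality of bipartite matching, some of the trips can be given distinct designated customers with $\sum2r(v_C)\ge w(q)$, as in Lemma 5 of Zhao and Xiao. Hence, on every instance,

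$$\sum_A\bigl(e_A+2\gamma r(v_A)\bigr)\le2R(q)-(2-\gamma)w(q).\tag{5}$$

On a critical instance the right side is at most $\gamma+2\gamma^2$, so

$$\sum_Ae_A\le2\delta^{10},\qquad\sum_A|A|\le1+o(1).\tag{6}$$

A loop $A$ is *light* if $e_A\le\delta^2|A|$ and its items weigh at most $K|A|$. A customer is *ordinary* if its loop $A$ is light and its height exceeds $|A|/K$. Other customers are *special*. Items inherit these names. Once a loop has been traversed, the vehicle knows which of its customers are special.

Let $W^*_A$ be $A$ itself if $A$ is not light, and otherwise the walk in (4) with $t=|A|/K$. The concatenation $W^*$ visits all special customers. Loops whose items weigh more than $K|A|$ have total length at most $1/K$, so (6) gives

$$|W^*|\le6/K.\tag{7}$$

### 3.3. Three Types of Trip

We classify each good trip $C$ as follows.

- **Type 1.** All customers within $(1-1/K)h_C$ of $p_C$ lie on one loop, the *host* of $C$.
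- **Type 2.** $C$ is not of type 1, and its core has at least $(1-1/K)Q$ special items.
- **Type 3.** $C$ is of neither type. Its core then has at least $Q/(2K)$ ordinary items.

Let $\varphi_i$ be the sum of $2h_C$ over trips of type $i$. The trips not of type 1, including those that are not good, have total length at most $1-\varphi_1$.

A customer $v$ is *lonely* if all customers within $r(v)/2$ of it lie on its own loop. The *upper part* of a type 1 trip consists of its customers of height at least $3h_C/K$, and the rest is its *lower part*. For $x$ in the upper part, (3) gives $d(x,p_C)+r(x)/2\le(1-1/K)h_C$. So $x$ is lonely and lies on the host. By (4), all lower parts together can be visited within length $O(1/K)$.

## 4. SKIMMING AND CLEARING

### 4.1. Skimming

If $Q\ge\delta^{-6}$, reserve a side compartment of size $S=\lceil\delta Q\rceil$. Otherwise put $S=0$. The main compartment has size $Q'=Q-S\ge(1-2\delta)Q$.

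To *skim* a closed walk $W$, the vehicle follows it and earns credit at rate $\delta^2$ per unit length of $W$, starting from zero. This is the familiar token bucket rule. On its first visit to a customer, it numbers the items there and proceeds as follows.

*Step 1.* If $S>0$, choose a uniformly random residue modulo $\delta^{-2}$. Put the items whose numbers have this residue in the side compartment. We call them *marked*.

*Step 2.* Put in the main compartment any remaining items that the strategy selects.

*Step 3.* If $S>0$, examine the remaining items in order. Whenever the credit covers an item's weight, pay that amount and put the item in the side compartment.

The side compartment is emptied by Proposition 1. Its items have expected weight at most $\delta^2(w(q)+|W|)$. On every instance, skimming therefore has expected length at most

$$(1+\delta)|W|+\delta w(q).\tag{8}$$

A *parcel* with center $u$ is a set of at most $Q$ items that lies, together with $u$, on a connected subgraph of length at most $\delta r(u)$. Its *price* is $2r(u)$.

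**Proposition 4.** *After skimming, the items left at visited customers can be partitioned into:*

1. *one possibly empty parcel $P_C$ with center $p_C$ for each good trip $C$, consisting of the core items of $C$ left at visited customers and stray items of weight at most $\delta^3h_C$;*
2. *further parcels of expected total price $o(1)$.*

**Proof.** If $S=0$, make each left stray item its own parcel. Their total price is at most $4\delta^{16}Q\le4\delta^{10}$.

Suppose $S>0$. Order the items as they are first encountered. Call an item an *anchor* if it is a core item or is left behind. Let $y$ be a left stray item, and let $x$ be the preceding anchor, or the start of the walk if there is none. All items after $x$, up to and including $y$, are stray. Since the credit did not cover $y$, their weight exceeds $\delta^2$ times the length of the walk from $x$ to $y$.

These pieces of the walk are disjoint, so their total length is at most $4\delta^{14}$. They form paths, which we call *tails*. Each tail starts at a core item or at the depot, and every left stray item is assigned to one tail.

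Imagine that marks are also drawn at unvisited customers. Call a good trip $C$ *clean* if:

- the tails starting in its core have total length at most $\delta^3h_C$;
- their left stray items weigh at most $\delta^3h_C$;
- at least $\delta^3Q$ of its core items are marked.

Trips that fail one of the first two conditions have $\sum h_C=O(\delta^{11})$. For the third, we may assume that each optimal trip takes consecutively numbered items at each customer. The number of marked core items is then a sum of independent variables, each taking at most two consecutive values. Its variance is at most its mean, and its mean is at least $\delta^2Q/2$. By Chebyshev's inequality, the condition fails with probability at most $8\delta^4$.

For a clean trip, add the stray items on its tails to its left core items. Each added item has height at least $h_C/2$, so there are at most $\delta^3Q$ of them. The marked items make room for them. The connecting length is at most $(3\delta^2+\delta^3)h_C\le\delta h_C$, so the result is a parcel. For any other good trip, let $P_C$ contain just its left core items.

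The remaining stray items lie on a closed walk made of the unclean good trips and doubled tails. Its length $\ell$ has expectation $O(\delta^4)$. Apply Proposition 3 with $\sigma=\delta$, and cut each run into parcels of $Q$ items and at most one smaller parcel. Their total price is at most $4\delta^{16}/(1-\delta)+2\ell/\delta$. ∎

The conclusion remains true if more items are collected later in the walk.

### 4.2. Clearing

Clearing completes the service. Its input is the set $J$ of items left at visited customers, and a closed walk $W_0$ through the depot and all unvisited customers. Distances to $W_0$ are measured to its nodes.

*Step 1.* Join two customers $u,v$ that hold items of $J$ if $d(u,v)\le5\delta\min\{r(u),r(v)\}$. For each component $G$, let $J_G$ be its items. Obtain a tour $Z_G$ of its customers by doubling a minimum spanning tree.

*Step 2.* Give $G$ the option with the smaller charge:

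- **(a)** attach $Z_G$ to $W_0$, at charge $|Z_G|+2d(G,W_0)+w(J_G)$;
- **(b)** cut $Z_G$ into $\lceil|J_G|/Q\rceil$ separate trips, at charge $|Z_G|+2\lceil|J_G|/Q\rceil\max_{v\in G}r(v)$.

*Step 3.* As an alternative to Steps 1–2, append to $W_0$ a doubled minimum spanning tree of the depot and all customers holding items of $J$. The charge is its length plus $w(J)$. Use this alternative if its charge is smaller.

*Step 4.* Make the separate trips. Serve the extended walk $W_0$, including all unvisited customers, by Proposition 1 with the full capacity.

The expected length is at most $|W_0|$, plus the weight at unvisited customers, plus the charges. By Step 3 and (1), this is at most $|W_0|+3R(q)$ on every instance.

Let $t_C$ be the weight of the core items of $C$ collected before clearing. A *group* $\Gamma$ is a set of good trips with a leader $C\in\Gamma$ such that $d(p_{C'},p_C)\le\delta h_C$ for all $C'\in\Gamma$. Its *saving* is

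$$s(\Gamma)=\sum_{C'\in\Gamma}t_{C'}-2d(p_C,W_0).$$

**Proposition 5.** *Suppose clearing follows skimming. For any family of disjoint groups, which may depend on the earlier random choices, the expected length of clearing is at most*

$$1+E|W_0|-E\sum_\Gamma s(\Gamma)+o(1).$$

**Proof.** Each nonempty parcel of Proposition 4 lies in one component. Suppose $G$ contains $k$ parcels of total price $\pi_G$, and write $d_G=d(G,W_0)$. Connect its parcels by a rooted tree of edges from Step 1, and charge each edge to the child parcel. This gives $|Z_G|=O(\delta)\pi_G$.

If $k\ge\delta^{-1/2}$, then $2d_G\le(1+\delta)\pi_G/k$, because $W_0$ contains the depot. Option (a) then has charge at most $(1+O(\sqrt\delta))\pi_G$. If $k<\delta^{-1/2}$, all heights in $G$ agree within a factor $(1+O(\delta))^k=1+O(\sqrt\delta)$. Option (b) uses at most $k$ trips and satisfies the same bound. In both cases,

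$$\operatorname{charge}(G)\le\min\{\pi_G,\ w(J_G)+2d_G\}+O(\sqrt\delta)\pi_G.\tag{9}$$

Let $u_C$ be the weight of the core items of $C$ at unvisited customers. Let $u_G$ and $t_G$ be the sums of $u_C$ and $t_C$ over the nonempty parcels $P_C$ in $G$. Then

$$w(J_G)+u_G+t_G\le(1+\delta)\pi_G.$$

If $u_G>0$, then $W_0$ meets one of these cores, so $d_G\le\delta\pi_G$. In that case use the second term of the minimum in (9). If $u_G=0$, use both terms. We obtain

$$\operatorname{charge}(G)+u_G\le\pi_G-(t_G-2d_G)^++O(\sqrt\delta)\pi_G.$$

If $P_C$ is empty, we use $u_C\le2h_C-t_C$. Since $\sum2h_C\le1$ and the stray weight is $o(1)$, the expected length of clearing is at most

$$1+E|W_0|-E\Bigl[\sum_G(t_G-2d_G)^++\sum_{C:\,P_C=\emptyset}t_C\Bigr]+o(1).$$

Consider a group with leader $C$. Items in its parcels are within $(4+2\delta)\delta h_C$ of one another and have height at least $(1-\delta)^2h_C$. They therefore lie in one component $G$, and $d_G\le d(p_C,W_0)+3\delta h_C$. A component that contains several groups subtracts $2d_G$ only once. Hence the bracket is at least $\sum s(\Gamma)-O(\delta)$. ∎

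## 5. THREE STRATEGIES

### 5.1. Serving Lonely Customers Directly

When type 1 dominates, the metric nearly determines the optimal trips.

For a loop $A$, let $a_i$ be the last lonely customer on half $i$, or the depot if there is none. Put

$$r_i=r(a_i),\qquad H_A=\max\{r_1,r_2\},\qquad\ell_A=r_1+r_2+d(a_1,a_2).$$

Then $2H_A\le\ell_A\le\min\{4H_A,|A|\}$. Let $Y_A$ be the set of lonely customers of $A$ of height at least $\kappa H_A$.

**Strategy 1**

*Step 1.* For each loop, if $2r_1+2r_2\le\ell_A+\kappa H_A/2$, make two trips. Trip $i$ follows half $i$ to $a_i$ and returns directly. Otherwise make one trip, up the first half to $a_1$, across to $a_2$, and down the second half. Collect items of $Y_A$ while there is room.

*Step 2.* Double a minimum spanning tree of the depot and all customers not known to be empty. Serve it by Proposition 1.

**Proposition 6.** *There are absolute constants $\kappa$ and $c_1$ such that, for $\theta$ and then $\delta$ sufficiently small, Strategy 1 has expected length at most $3/2+c_1(1-\varphi_1)$.*

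**Proof.** By (3) and (6), Step 1 has length at most $\sum(\ell_A+\kappa H_A/2+2e_A)\le1+O(\kappa)$.

Put $z=1-\varphi_1+1/K$. Let $N$ be a closed walk of length $O(z)$ that contains all trips not of type 1 and visits the lower parts of type 1 trips. Let $L_A$ be the total length of the trips hosted by $A$.

The upper parts of these trips can be visited either by the trips themselves or by a single trip of length at most $\ell_A+2e_A$. Since $L_{TSP}\ge1-\zeta$, it follows that $\sum\min\{L_A,\ell_A\}\ge1-O(z)$. Both $\sum L_A$ and $\sum\ell_A$ are at most $1+o(1)$, so

$$\sum_A|L_A-\ell_A|=O(z).\tag{10}$$

Call $A$ *exceptional* if $|L_A-\ell_A|>\kappa H_A/2$, if $e_A\ge\kappa H_A$, or if $N$ visits a lonely customer $v$ of $A$ with $r(v)\ge\kappa H_A/4$.

In the last case, follow $N$ from $v$ to the first node farther than $r(v)/2$ from $v$. This piece has length at least $\kappa H_A/8$, and each of its edges starts at a customer of $A$. Pieces for different loops are thus disjoint. Together with (6) and (10), this shows that both $\sum H_A$ and $\sum L_A$ over exceptional loops are $O(z/\kappa)$.

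Now let $A$ be a loop that is not exceptional, with $H=H_A=r_1$. We show that Step 1 empties $Y_A$. Every optimal trip that visits a lonely customer of $A$ of height at least $\kappa H/4$ is hosted by $A$. Let $C_1$ be an optimal trip that visits $a_1$.

*Case 1: $r_2<\kappa H/4$, or $C_1$ also visits $a_2$.* Then $|C_1|\ge\ell_A-\kappa H/2$. The other hosted trips have total length at most $\kappa H$ and cannot reach $Y_A$. So $Y_A$ holds at most $Q$ items.

*Case 2: otherwise.* Another hosted trip $C_2$ visits $a_2$, and

$$2r_1+2r_2\le|C_1|+|C_2|\le L_A\le\ell_A+\kappa H/2\le2r_1+2r_2+\kappa H/2.\tag{11}$$

Thus Step 1 makes two trips. Moreover, $|C_i|\le2r_i+\kappa H/2$, and the other hosted trips have total length at most $\kappa H/2$. If $C_2$ visited some $x\in Y_A$ on the first half, we would have

$$d(a_1,a_2)\le(r_1-r(x)+e_A)+(r_2-r(x)+\kappa H/2)<r_1+r_2-\kappa H/2,$$

contrary to (11). So all items of $Y_A$ on the first half belong to $C_1$. Symmetrically, those on the second half belong to $C_2$. Both loads fit.

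To bound Step 2, we construct a solution for what remains. Keep all optimal trips except the trips $C_1,C_2$ just considered. The kept trips have total length $O(\kappa+z/\kappa)$.

Each $C_i$ has height at most $3H$, and we may assume $9/K\le\kappa$. Its customers outside $Y_A$ therefore have height below $\kappa H$. By (4), it can be replaced by a walk of length at most $4\kappa H+2e_{C_i}$.

The remaining instance thus has optimum $O(\kappa+z/\kappa)$, and Step 2 costs at most three times that. The total is $1+O(\kappa+z/\kappa)$. Fix $\kappa$ small and then take $K$ large. ∎

### 5.2. Exploring on the Way to Known Loads

The second strategy postpones a small fraction of the loops. It visits their customers later, on trips that fetch demand already discovered.

For each loop $A$, apply Proposition 3 to its special items on $W^*_A$, with $\sigma=\theta^2$. Cut each run into *chunks* of exactly $Q'$ items, with fewer than $Q'$ left over. A chunk has the same center as its run. Chunks are defined from the original demands, regardless of what skimming removes. By (7), the special items outside chunks weigh $O(\theta^2)$.

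**Strategy 2**

*Step 1.* Declare each loop *delayed* independently with probability $\theta$, and *early* otherwise. Skim the early loops, selecting no main items.

*Step 2.* Apply Proposition 2 to the following points:

- one point at the center $u$ of each chunk on an early loop, with reward $4r(u)$;
- $2n$ copies of each customer $v$ on a delayed loop, with reward $2r(v)$.

Continue skimming along the resulting tours. If a tour's designated point represents a chunk, make a detour along that chunk's run and back to its center, loading the chunk's remaining items in the main compartment.

*Step 3.* Clear with $W_0=W^*$.

**Proposition 7.** *There is an absolute constant $c_2$ such that, for $\theta$ and then $\delta$ sufficiently small, Strategy 2 has expected length at most $2-\theta(1-\varphi_1)+c_2(\theta^2+\varphi_3)$.*

**Proof.** Let $\Phi$ be the minimum of the right side of (2) in Step 2. Let $t\le1$ be the total original weight of the chunks loaded. A chunk with center $u$ weighs at least $(1-O(\theta^2))2r(u)$, and its detour costs at most $2\theta^2r(u)$. So the walk in Step 2 has length at most $\Phi+t+O(\theta^2)$.

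In Proposition 5, take as singleton groups the trips whose cores meet a loaded chunk. Each has $d(p_C,W^*)\le3\delta^2h_C$, so their total saving is at least $t-o(1)$. By (6)–(8), the expected total length is at most

$$2-\theta+E\Phi+O(\theta^2).\tag{12}$$

It remains to bound $\Phi$. Assign to each type 2 trip and each chunk, on any loop, the number of core items they share divided by $Q$. This is a fractional matching. With value $2h_C$ for trip $C$, it has value at least $\varphi_2-O(\theta^2)$. Fix an integral matching of at least this value in its support, independently of the delays. The unmatched type 2 trips have total length $O(\theta^2)$.

We use three kinds of walk in (2).

**(i)** Take each matched trip whose chunk is early, extend it to the chunk's center $u$, and designate the chunk's point. The core and the chunk share an item. Hence the extension has length $O(\theta^2)h_C$, and $|r(u)-h_C|=O(\theta^2)h_C$. These walks contribute $O(\theta^2)$.

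**(ii)** Take each type 1 trip whose host is delayed, and designate a copy of $p_C$. There are at most $2n$ good trips, so the copies suffice. The expected contribution is $\theta\varphi_1+o(1)$.

**(iii)** Without designated points, take $W^*$, the trips that are not good, the type 3 trips, and the unmatched type 2 trips. Add walks through the lower parts of type 1 trips, and through the customers of height at most $2|A|/K$ on each loop $A$. By (4) and (7), these contribute $O(\theta^2+\varphi_3)$.

All chunk points are covered by $W^*$. For each customer $x$, fix in advance an optimal trip $C(x)$ that visits it. Suppose $x$ lies on a delayed loop $A$ and is still uncovered. Then $C(x)$ is not of type 1, since upper parts lie on their hosts. So $C(x)$ is matched to a chunk on a delayed loop $A'$.

We claim that $A'\ne A$. Since $x$ is not on $W^*$, the loop $A$ is light. If $A'=A$, the shared special item has height at most $|A|/K$. Then $r(x)\le h_{C(x)}\le2|A|/K$, and (iii) covers $x$, a contradiction.

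Thus $x$ is delayed and uncovered with probability at most $\theta^2$. Attach each such customer by two copies of the edge to its predecessor on its loop. Proceeding in loop order, the predecessor is always the depot or already covered. This adds at most $4\theta^2\sum|A|$ to the expected right side of (2).

Therefore $E\Phi\le\theta\varphi_1+O(\theta^2+\varphi_3)$, and (12) gives the result. ∎

### 5.3. Loading While Exploring

The third strategy uses the capacity of the exploring vehicle. Put

$$b=20K,\qquad\beta=\max\{1,\lfloor Q/b\rfloor\},\qquad j=\lfloor Q'/\beta\rfloor,\qquad B=2bK^2.$$

On a loop $A$, list the items of height at least $|A|/(2K)$ in order of encounter. Divide the list into consecutive *blocks* of $\beta$ items, the last possibly incomplete. A light loop has at most $K^2Q$ listed items, and hence at most $B$ blocks. Also $1\le j\le B$.

**Strategy 3**

*Step 1.* Delay each loop independently with probability $1/2$.

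*Step 2.* For each early loop, choose a uniformly random $j$-element subset of $\{1,\dots,B\}$. Skim the early loops, selecting as main items the blocks with the chosen indices.

*Step 3.* Clear, with $W_0$ the concatenation of the delayed loops.

**Proposition 8.** *There is $c_3>0$, depending only on $K$, such that Strategy 3 has expected length at most $2-c_3\varphi_3+o(1)$.*

**Proof.** By (6), (8) and Proposition 5, it suffices to find disjoint groups with expected saving at least $c_3\varphi_3-o(1)$.

Put $c=2^{-B}/4$. Fix a light loop $A$, at most $j$ of its blocks, and another loop $A'$. With probability at least $c$, the loop $A$ is early, those blocks are collected, and $A'$ is delayed.

Call a type 3 trip *shared* if two different loops have customers within $\sqrt\delta\,h_C$ of $p_C$.

*Case 1: shared trips account for at least half of $\varphi_3$.* Take as singleton groups the shared trips with $d(p_C,W_0)\le\sqrt\delta\,h_C$. Consider an ordinary core item of a shared trip. Some loop other than its own comes within this distance of $p_C$. So, with probability at least $c$, the item is collected and its trip is one of the groups. Each core has at least $Q/(2K)$ such items. The expected saving is at least $c\varphi_3/(4K)-o(1)$.

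*Case 2: unshared trips account for at least half of $\varphi_3$.* The core of an unshared type 3 trip lies on a single loop $A$. Since it contains an ordinary item, $A$ is light, $h_C\ge|A|/K$, and the whole core is listed.

Every core weighs at least $h_C$, and the items on $A$ weigh at most $K|A|$. The loops that carry such cores therefore have total length at least $\varphi_3/(4K)$. Discard those whose stray items weigh more than $\delta|A|$. This removes total length $o(1)$.

For each remaining loop $A$, choose one such trip $C$ and write $h=h_C$. On each half of $A$, take the interval of listed items from the first to the last core item of $C$. Items at $v_A$ count with the first half. By (3), each interval occupies a path of length at most $\delta^2h+e_A\le(K+1)\delta^2h$. All its items are thus within $(K+4)\delta^2h$ of $p_C$.

Let $\Gamma_A$ consist of the good trips with a core item in these intervals. Their highest nodes are within $(K+10)\delta^2h\le\delta h$ of $p_C$, so $\Gamma_A$ is a group with leader $C$. Their cores are within $\sqrt\delta\,h$ of $p_C$, and hence lie on $A$. Groups from different loops are therefore disjoint.

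The intervals contain at least $(1-\delta^2)Q$ items. All but at most $4(\beta-1)\le4Q/b$ of these lie in complete blocks contained in an interval. Also $j\beta\ge Q'-Q/b$. We can thus prescribe at most $j$ of these blocks with at least $(1-5/b)Q$ items in total. Their core items weigh at least

$$2h(1-5/b)(1-\delta)-\delta Kh\ \ge\ 2h\Bigl(1-\frac1{2K}\Bigr).$$

Since $C$ is not of type 1, another loop $A'$ has a customer within $(1-1/K)h$ of $p_C$. With probability at least $c$, the prescribed blocks are collected and $A'$ is delayed. In that event $s(\Gamma_A)\ge h/K\ge|A|/K^2$.

Use exactly the groups for which this event occurs. The expected saving is at least $c\varphi_3/(4K^3)-o(1)$. So $c_3=c/(4K^3)$ serves in both cases. ∎

## 6. PROOF OF THE MAIN THEOREM

Choose Strategy 1, 2 or 3 with probabilities proportional to

$$\theta/c_1,\qquad1,\qquad c_2/c_3.$$

Write $E_i$ for the expected length of Strategy $i$ on a critical instance with $R(q)=1$. By Propositions 6–8, the terms in $\varphi_1$ and $\varphi_3$ cancel:

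$$\frac{\theta}{c_1}(E_1-2)+(E_2-2)+\frac{c_2}{c_3}(E_3-2)\le-\frac{\theta}{2c_1}+c_2\theta^2+o(1).$$

The constants $c_1$ and $c_2$ are absolute. Fix $\theta\le1/(4c_1c_2)$ small enough for the propositions. Then fix $\delta$ small enough that they hold and the right side is at most $-\theta/(8c_1)$. The mixture has expected length at most $(2-g)R(q)$ on every critical instance, for an absolute constant $g>0$.

On an arbitrary instance, the mixture costs at most $\Lambda R(q)$ for an absolute constant $\Lambda\ge1$. Indeed, (5) gives $\sum|A|\le2R(q)/\gamma$. The first step of Strategy 1 and the walk $W^*$ have length $O(\sum|A|)$. The second walk of Strategy 2 has length at most $2L_{TSP}+O(w(q))$, by (2) applied to a single tour. The remaining costs are bounded by (1), (8) and the general bound for clearing.

The final strategy uses this mixture with probability $\mu=\zeta/(2\Lambda)$. Otherwise it follows the supplied tour with Proposition 1, at expected length at most $(1+\varepsilon)L_{TSP}+w(q)$. By (1), the ratio of its expected length to $R(q)$ is at most

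$$\begin{cases}2+\varepsilon-\zeta+\mu\Lambda=2+\varepsilon-\zeta/2&\text{if the instance is not critical,}\\[2pt]2+\varepsilon-\mu g&\text{if it is critical.}\end{cases}$$

Both are at most $2-\varepsilon$ for $\varepsilon=\min\{\zeta/4,\mu g/2\}$.

The strategies need only minimum spanning trees, at most two calls to Proposition 2, and arithmetic on item counts. There are $O(n)$ chunks and $O(n)$ selected blocks. Marks form arithmetic progressions, and the credit rule takes an initial segment of the remaining items at each customer. The running time is therefore polynomial even when $Q$ is written in binary. Optimal trips, cores and parcels occur only in the analysis. ∎

## 7. CONCLUDING REMARKS

With symmetric distances and split service, the factor 2 is the exact worst case for fixed sequences, but it is not the cost of learning demands on arrival. A vehicle that may defer service and replan twice does strictly better, without any model of the demands.

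Some loss is unavoidable. Put the depot and two customers at mutual distance 1. Let $q_1$ be uniform on $\{1,\dots,Q-1\}$, and let $q_1+q_2$ independently equal $Q$ or $Q+1$ with equal probability. Re-optimization costs $7/2$ on average. Except with probability $O(1/Q)$, the first demand observed gives no information about the total. Returning to the depot then costs at least 4 in all. Continuing costs at least 3 or at least 5, with equal probability. So the best possible ratio lies between $8/7$ and $2-\varepsilon$.

Two questions remain. Our $\varepsilon$ is far too small to be of practical use, and the exact ratio is unknown. In addition, our polynomial running time requires a nearly optimal traveling salesman tour, which is needed only for instances that are not critical. In general metrics without such a tour, we do not improve the polynomial-time ratio 2 of Zhao and Xiao.
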